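# Differentially Private Norm Estimation in Vertical Federated Learning: From Sketchable to Euclidean

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, $v$ servers hold vectors in $\mathbb R^m$, and a basic task is to estimate a norm of their sum while the whole transcript is $(\varepsilon,\delta)$-differentially private. Cohen-Addad, Kacham, Mirrokni and Zhong gave two schemes for $\ell_p$ norms. Sketching-and-perturbation has error polynomial in $v$, but they could apply it only to $\ell_2$. Pattern counting has error exponential in $v$.

We explain this split by the geometry of the norm. We consider every norm, with real inputs of either sign, neighboring inputs at distance at most $1$ in that norm, $\varepsilon\le 1/2$ and $0<\delta\le\varepsilon^4/v^2$. We allow any amount of interaction and any multiplicative error. For constant $v$ and $\varepsilon$, the least additive error is the distortion of embedding the norm into $L_{3/4}$, up to $\mathrm{polylog}(1/\delta)$ factors. The same quantity governs non-private sketching. With more servers, the answer is governed by the Euclidean distortion $H$. Once $\min\{\varepsilon^{-v},1/\delta\}$ exceeds a polynomial in $H$, $\log m$ and $1/\varepsilon$, the least additive error is $H\sqrt v/\varepsilon$ up to a factor $O(\sqrt{\log(1/\delta)})$, and sketching-and-perturbation attains it.

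The proof extracts a linear sketch from an arbitrary protocol. When $\min\{\varepsilon^{-v},1/\delta\}\ge\mathrm{poly}(m/\varepsilon)$, it turns every private test of whether the sum is zero into one where each server sends a single noisy linear measurement, at a cost of $O(\sqrt{\log(1/\delta)})$ in $\varepsilon$.

## 1 Introduction

In Vertical Federated Learning (VFL), several servers hold different information about the same users and want to analyze the combined data. Cohen-Addad, Kacham, Mirrokni and Zhong [11] study this problem under the requirement that everything the servers send is differentially private (DP). One of their primitives is moment estimation: server $j$ holds a vector $x^{(j)}$, and a central coordinator wants the $\ell_p$ norm of $x^{(1)}+\dots+x^{(v)}$.

They propose two general schemes. In *sketching-and-perturbation*, each server adds noise to a linear sketch of its data. This estimates the $\ell_2$ norm with an additive error that is polynomial in $v$ and nearly independent of the dimension $m$. They note that the technique does not extend to $p\ne2$. In *pattern counting*, the servers send randomized responses and the coordinator multiplies them. This handles other values of $p$, with an error that is exponential in $v$ and polynomial in $m$. They ask for lower bounds in terms of $v$ for pattern counting, and whether the dependence on $m$ can be removed for $p\neq2$.

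Without privacy, $\ell_2$ has no such special role. Every $\ell_p$ norm with $p\le2$ has a short linear sketch [17], and linear sketches can be added across any number of servers. Andoni, Krauthgamer and Razenshteyn [4] showed that the norms with short sketches are exactly those that embed into $L_p$ for $p<1$. It is therefore natural to ask which norms can be estimated privately, and whether a third scheme could combine the generality of pattern counting with a mild dependence on $v$.

We address both questions for all norms at once, in the model below. With a constant number of servers, the norms that can be estimated privately are the sketchable ones. As servers are added, this class shrinks to the nearly Euclidean norms, and sketching-and-perturbation becomes optimal among all interactive protocols.

This section states the results and the main ideas. The appendix contains the full proofs.

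### 1.1 Definitions

Server $j\in[v]$ holds an arbitrary vector $x^{(j)}\in\mathbb R^m$, and we write $s=\sum_jx^{(j)}$. The servers and the coordinator have independent private coins and may interact for any number of rounds. The *transcript* consists of all public coins, all messages and the output. Throughout,
$$v\ge2,\qquad 0<\varepsilon\le1/2,\qquad 0<\delta\le\varepsilon^4/v^2 .$$

A *neighbor set* is a bounded set $K\subset\mathbb R^m$ that spans $\mathbb R^m$ and satisfies $tK\subseteq K$ for $|t|\le1$.

**Definition 1.1 (DP in VFL [11, 24]).** A protocol is $(\varepsilon,\delta)$-DP for $K$ if, whenever the input $x'$ is obtained from $x$ by adding an element of $K$ to the vector of one server, every set $\mathcal T$ of transcripts satisfies $\Pr_x[\mathcal T]\le e^\varepsilon\Pr_{x'}[\mathcal T]+\delta$.

We use two choices of $K$. For a normed space $X=(\mathbb R^m,\|\cdot\|)$, the default is the unit ball of $X$, as in metric notions of privacy [10]. *Event-level* privacy is the case $K=\{te_i:|t|\le1,\ i\in[m]\}$.

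**Definition 1.2 (Norm estimation).** A protocol estimates $\|\cdot\|$ with multiplicative error $D$ and additive error $\eta$ if, on every input, with probability at least $0.99$,
$$\|s\|-\eta\le\mathrm{Est}\le D\|s\|+\eta .$$
Let $\eta^*(X)$ be the infimum of $\eta$ over all finite $D$ and all protocols that are $(\varepsilon,\delta)$-DP for the unit ball of $X$.

A protocol *detects* a set $F\subseteq\mathbb R^m$ if it accepts with probability at least $0.99$ when $s=0$, and rejects with probability at least $0.99$ when $s\in F$. An estimator with additive error $\eta$ detects $\{s:\|s\|>2\eta\}$, whatever $D$ is: accept when $\mathrm{Est}\le\eta$.

A linear map $J:X\to L_p$ has *distortion* $D$ if $\|Jx\|_p\le\|x\|\le D\|Jx\|_p$ for all $x$. Let $S(X)$ and $H(X)$ be the infimal distortions for $p=3/4$ and $p=2$. Then $1\le S(X)\le H(X)\le\sqrt m$. Finally, put
$$B=\min\Big\{\Big(\frac1\varepsilon\Big)^v,\frac1\delta\Big\},\qquad \tilde B=\min\Big\{\Big(\frac{\log(1/\delta)}{\varepsilon}\Big)^v,\frac1\delta\Big\}.$$
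The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 1.2 Our Results

**All norms.** Our main theorem bounds the optimal error of every norm in terms of its two distortions.

**Theorem 1.3 (Theorems B.1, C.2, E.1 and E.3).** *For every $m$-dimensional normed space $X$,*
$$c\,\max\Big\{S(X),\ \min\Big\{H(X),\frac{\varepsilon B^{c}}{\sqrt{\log 2m}}\Big\}\Big\}\ \le\ \frac{\varepsilon}{\sqrt v}\,\eta^*(X)\ \le\ C\min\Big\{H(X)\sqrt{\log(1/\delta)},\ S(X)\,\tilde B^{C}\Big\}.$$
*The two upper bounds use at most two rounds. Their multiplicative errors are $O(H(X))$ and $O(S(X))$, respectively.*

The bounds nearly match at both ends of the range of $v$.

- *Few servers.* For constant $v$ and $\varepsilon$, we have $cS(X)\le\eta^*(X)\le S(X)\,\mathrm{polylog}(1/\delta)$.
- *Many servers.* If $B\ge(H(X)\log(2m)/\varepsilon)^C$, then $\eta^*(X)=H(X)\sqrt v/\varepsilon$ up to a factor $O(\sqrt{\log(1/\delta)})$. For small enough $\delta$, this already holds with $O(\log H(X)+\log\log 4m)$ servers.

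For instance, fix $\varepsilon$ and let $\delta=m^{-\Theta(1)}$. A family of norms admits $\mathrm{polylog}(m)$ additive error with two servers if and only if $S=\mathrm{polylog}(m)$. It admits such error with $\lceil\log m\rceil$ servers if and only if $H=\mathrm{polylog}(m)$. The two distortions can be far apart:

| Norm | $S(X)$ | $H(X)$ |
|---|---|---|
| $\ell_p^m$, $1\le p\le2$ | $1$ | $m^{1/p-1/2}$ |
| $\ell_p^m$, $p>2$ | $\Theta(m^{1/2-1/p})$ | $m^{1/2-1/p}$ |
| Earth mover norm on the $n\times n$ grid | $O(\log n)$ | $\Theta(n)$ |

**Zero tests.** With logarithmically many servers, the optimality of sketching-and-perturbation extends to every neighbor set and every set of alternatives.

**Theorem 1.4 (Simplified version of Theorem E.4).** *Let $K$ be any neighbor set and let $B\ge(2m/\varepsilon)^C$. If an $(\varepsilon,\delta)$-DP protocol detects $F$, then so does a one-round $(O(\varepsilon\sqrt{\log(1/\delta)}),\delta)$-DP protocol in which server $j$ sends only $\langle\omega,x^{(j)}\rangle$ plus Laplace noise, for a public Gaussian vector $\omega$.*

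**$\ell_p$ norms under event-level privacy.** Real vectors with event-level privacy are the setting of the $\ell_2$ algorithm in [11]. For each fixed $p<2$, the dependence on $m$ can be removed. For small $\delta$, doing so necessarily costs an exponential dependence on $v$.

**Theorem 1.5 (Theorem B.1 and Corollary E.5).** *Let $1\le p<2$, with real inputs and event-level $(\varepsilon,\delta)$-DP. For $\alpha\in(0,1)$, the $\ell_p$ norm can be estimated with multiplicative error $1+\alpha$ and additive error $\alpha^{-4}(\log(1/\delta)/\varepsilon)^{O(v)}$. Every protocol, with any multiplicative error, has additive error at least*
$$c\,\frac{\sqrt v}{\varepsilon}\,\min\{m,\varepsilon B^c\}^{1/p-1/2}.$$

**Limitations.** Between the two regimes, the exponents $c$ and $C$ in Theorem 1.3 do not match, and $\tilde B$ has an extra $\log(1/\delta)$ in its base. The hard inputs are large real vectors of both signs, so the lower bounds do not cover the nonnegative integer variant also studied in [11]. Our algorithms need $\delta>0$, and we make no claim about their running time for general norms.

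### 1.3 Our Techniques

**Pattern counting on sketches.** A norm with small $S(X)$ has a linear sketch with stable coefficients. These coefficients are heavy tailed, so additive noise cannot cheaply hide a change of the input. We instead reduce each measurement to one bit through a periodic function. A neighboring input changes few bits, and randomized response hides them. The product of the servers' responses is still correlated with the sketch of the sum.

**From a protocol to a linear sketch.** We divide the servers into two groups and let them secret-share $a$ and $-a$. The square root of the transcript density is then a map $\Phi(a)$ into Hilbert space. Correctness forces $\Phi$ to separate distant points, and privacy keeps nearby points close. The Fourier spectrum of $\Phi$ is a random linear functional $\omega$. Together with [4], this gives the bound in terms of $S(X)$.

The main new step shows that many servers force $\omega$ to have light tails. Privacy alone allows the log-likelihood to jump by $\varepsilon$ under an arbitrarily small change of input. After secret sharing, however, $l$ successive finite differences can be charged to $l$ different servers, and their bounds multiply. An operator identity writes a very short step as a combination of such differences. It follows that $\Phi$ behaves like a twice differentiable map down to a scale exponentially small in $v$.

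**From light tails to Hilbert space.** Truncating $\langle\omega,x\rangle$ gives a map into $L_2$ that roughly preserves norms and is additive up to an exponentially small defect. A dyadic argument in the style of Enflo, Lindenstrauss and Pisier [14] shows that the defects accumulate only logarithmically over Gaussian sums. Hence $X$ is close to Euclidean.

## References

[1] A. Aamand, J. Y. Chen, S. Silwal. Skirting additive error barriers for private turnstile streams. arXiv:2602.10360, 2026.

[2] I. Aharoni, B. Maurey, B. S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.

[3] C. Amorino, A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.

[4] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 2018.

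[5] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

[6] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[7] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.

[8] Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS, 2000.

[9] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. *ESA*, 2012.

[10] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

[11] V. Cohen-Addad, P. Kacham, V. Mirrokni, P. Zhong. Differentially private vertical federated learning primitives.

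[12] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[13] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[14] P. Enflo, J. Lindenstrauss, G. Pisier. On the "three space problem". *Math. Scand.*, 1975.

[15] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. *STOC*, 2022.

[16] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

[17] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[18] P. Indyk, N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.

[19] P. Kairouz, S. Oh, P. Viswanath. Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546, 2014.

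[20] N. J. Kalton, N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. AMS*, 1979.

[21] K. Kenthapadi, A. Korolova, I. Mironov, N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.

[22] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[23] J. Lindenstrauss, A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.*, 1968.

[24] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[25] R. Pagh, N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. *ICDT*, 2021.

[26] G. Pisier. *Factorization of Linear Operators and Geometry of Banach Spaces*. AMS, 1986.

## A Preliminaries

We write $\log$ for the logarithm to base $2$, and put
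$$\sigma=\varepsilon/\sqrt v,\qquad\theta=e^\varepsilon-1 .$$
The standing assumptions give $\delta\le\sigma^4\le1/64$ and $\varepsilon\le\theta\le1.3\varepsilon\le\min\{0.65,\sqrt\varepsilon\}$. We use the Laplace mechanism, randomized response and basic composition in their standard forms [12].

The only structural property of protocols that we use is the *rectangle property*. On input $x=(x^{(1)},\dots,x^{(v)})$, the transcript has density
$$\Pi_x(\tau)=\prod_{j=1}^vf_j(\tau,x^{(j)})\tag{1}$$
with respect to a $\sigma$-finite measure that does not depend on $x$, where the $f_j\ge0$ are measurable. We assume this throughout. It holds for any number of rounds when messages are bit strings or have densities: $f_j$ is the product of the conditional densities of server $j$'s messages. Unmarked integrals are over $\tau$.

**Fact A.1 (Stable vectors, see [8]).** *Let $p\in[3/4,2]$, let $J:\mathbb R^m\to L_p$ be linear, and put $|x|=\|Jx\|_p$. There is a random vector $\omega$ with $\mathbf E\,e^{i\langle\omega,x\rangle}=e^{-|x|^p}$ for all $x$. Thus $\langle\omega,x\rangle$ is distributed as $|x|Z_p$, where $Z_p$ is a standard symmetric $p$-stable variable. It has a density, satisfies $\mathbf E|Z_p|^{1/2}\le C$, and is Gaussian for $p=2$.*

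**Theorem A.2 ([4], with exponent $3/4$).** *Let $X$ be a finite-dimensional normed space and $D>1$. Suppose that public-coin $b$-bit sketches of $x$ and $y$ suffice to distinguish $\|x-y\|\le1$ from $\|x-y\|>D$ with probability $0.99$. Then $S(X)=O(bD)$.*

**Theorem A.3 ([23], see [26, Chapter 2]).** *Suppose that $\sum_i\|y_i\|^2\le\lambda^2\sum_i\|x_i\|^2$ for all finite families in $X$ with $\sum_iy_iy_i^\top\preceq\sum_ix_ix_i^\top$. Then $H(X)\le\lambda$.*

The entries of the table in §1.2 are standard. The values of $S(\ell_p^m)$ follow from Fact A.1 for $p\le 2$, and from the cotype $2$ of $L_{3/4}$ for $p>2$. The earth mover norm embeds linearly into $L_1$ with distortion $O(\log n)$ [18]. Its $\lfloor n^2/2\rfloor$ disjoint unit dipoles span an isometric copy of $\ell_1$, which gives $H=\Theta(n)$.

## B Pattern Counting on Sketches

Let $J:X\to L_p$ have distortion $D$, where $p\in[3/4,2]$. Let $|\cdot|$ and $\omega$ be as in Fact A.1. Given $\alpha\in(0,1)$, set
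$$k=\lceil\log(1/\delta)\rceil,\quad\mu=\tanh\frac{\varepsilon}{4k},\quad\gamma=c\alpha,\quad n_0=\lceil C\gamma^{-2}(2/\mu)^{2v}\rceil,\quad R_i=2^i\,Cn_0^2 .$$

**Algorithm 1: Norm estimation by pattern counting**

1. Server $j$ sends $\|x^{(j)}\|+\mathrm{Lap}(2/\varepsilon)$. Let $W$ be the sum of these messages plus $40\sqrt v/\varepsilon$. Let $I\ge0$ be least with $R_I\ge4W$.
2. For each $i=0,\dots,I$, generate $(i+1)n_0$ independent *rows* as follows.
   - Publicly draw $\omega$, uniform phases $\varphi_1,\dots,\varphi_v\in\mathbb R/2\pi\mathbb Z$ conditioned to sum to $0$, and independent uniform thresholds $t_1,\dots,t_v\in[-1,1]$.
   - Server $j$ computes $z_j=\mathrm{sign}\big(\cos(\langle\omega,x^{(j)}\rangle/R_i+\varphi_j)-t_j\big)$.
   - It sends $y_j=z_j$ with probability $(1+\mu)/2$, and $y_j=-z_j$ otherwise.
3. Let $\hat g_i$ be the average of $\prod_jy_j$ over the rows of scale $i$, divided by $2(\mu/2)^v$.
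4. Find the least $i$ with $\hat g_i\ge1/2$. If it exists, $i\ge1$ and $\hat g_i<1$, put $Y=R_i(\ln(1/\hat g_i))^{1/p}$. Otherwise put $Y=0$. Return $DY/(1-\alpha/3)$.

**Theorem B.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP for the unit ball of $X$. It has multiplicative error $(1+\alpha)D$ and additive error $D\alpha^{-4}(\log(1/\delta)/\varepsilon)^{O(v)}$.*

*Proof.* We start with privacy. Step 1 is $\varepsilon/2$-DP. Fix its outcome, and add a vector $h$ with $\|h\|\le1$ to $x^{(j)}$. In a row of scale $i$, the bit $z_j$ changes with probability at most
$$\mathbf E\min\{1,|\langle\omega,h\rangle|/R_i\}\le CR_i^{-1/2}.$$
The expected number of changed bits is at most $\sum_i(i+1)n_0\,CR_i^{-1/2}$, which is at most $1$ when the constant in $R_i$ is large enough. The rows are independent, so more than $k$ bits change with probability at most $1/(k+1)!\le\delta$. This event depends only on the public coins. Outside it, each changed bit costs $\varepsilon/(2k)$. Hence Step 2 is $(\varepsilon/2,\delta)$-DP.

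We turn to accuracy. By Chebyshev's inequality, $W\ge\sum_j\|x^{(j)}\|\ge|s|$ with probability at least $0.995$. Given $\omega$ and the phases, the $y_j$ are independent with means $\mu\cos(\langle\omega,x^{(j)}\rangle/R_i+\varphi_j)$. Expand the product of these cosines into exponentials. Averaging over the phases removes every term except the two in which all signs agree. Therefore
$$\mathbf E\prod_jy_j=2(\mu/2)^v\,\mathbf E\cos(\langle\omega,s\rangle/R_i)=2(\mu/2)^vg_i,\qquad g_i:=e^{-(|s|/R_i)^p}.$$
By Hoeffding's inequality, $|\hat g_i-g_i|>\gamma$ has probability at most $0.002\cdot2^{-i}$. So with probability at least $0.99$, we have $W\ge|s|$ and all estimates are within $\gamma\le0.05$.

In that case $g_I\ge0.7$, so the index $i$ in Step 4 exists, and $g_i\ge0.45$. If $i=0$, then $|s|\le R_0$, and the output $0$ is within $DR_0$ of $\|s\|$. If $i\ge1$, then $g_{i-1}\le0.55$, so $g_i=g_{i-1}^{2^{-p}}\le0.87$. The function $u\mapsto\ln\ln(1/u)$ is Lipschitz on $[0.4,0.92]$. Hence $Y\in(1\pm\alpha/3)|s|$ when $c$ is small, and the output lies in $[\|s\|,(1+\alpha)D\|s\|]$. Finally, $R_0=\alpha^{-4}(\log(1/\delta)/\varepsilon)^{O(v)}$. □

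For $X=\ell_p^m$ with $1\le p\le2$, we can take $D=1$, and the unit ball contains the event-level neighbor set. This gives the upper bound of Theorem 1.5.

## C Sketching and Perturbation

The scheme in this section is that of [11, 21], with a single measurement.

**Lemma C.1.** *Let $\omega$ be a public random vector with $\Pr[|\langle\omega,h\rangle|>\Lambda]\le\delta$ for each $h\in K$. Let server $j$ send $\langle\omega,x^{(j)}\rangle+\mathrm{Lap}(b)$. This protocol is $(\Lambda/b,\delta)$-DP for $K$. With probability at least $0.995$, the sum of the messages is within $20b\sqrt v$ of $\langle\omega,s\rangle$.*

*Proof.* For a fixed pair of neighbors, apply the guarantee of the Laplace mechanism to each $\omega$ with $|\langle\omega,h\rangle|\le\Lambda$. The total noise has variance $2vb^2$, so Chebyshev's inequality gives the second claim. □

**Theorem C.2.** *There are one-round protocols, $(\varepsilon,\delta)$-DP for the unit ball of $X$, with*

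1. *multiplicative error $O(H(X))$ and additive error $O(H(X)\sqrt{v\log(1/\delta)}/\varepsilon)$;*
2. *multiplicative error $O(S(X))$ and additive error $O(S(X)\delta^{-2}\sqrt v/\varepsilon)$.*

*Proof.* Take $p=2$ and $D=2H(X)$, or $p=3/4$ and $D=2S(X)$. Let $\omega$ be the stable vector of an embedding with distortion $D$. Lemma C.1 applies with $b=\Lambda/\varepsilon$, where $\Lambda=C\sqrt{\log(1/\delta)}$ in the first case and $\Lambda=C\delta^{-2}$ in the second. Choose constants with $\Pr[c_1\le|Z_p|\le C_1]\ge0.995$. Return $D/c_1$ times the absolute value of the sum of the messages. □

Theorems B.1 and C.2 give the upper bound of Theorem 1.3.

## D Extracting a Linear Sketch from a Protocol

Define
$$r=\Big\lfloor\frac{\log B}{48\log(1/\varepsilon)}\Big\rfloor,\qquad N=\lfloor\theta^{-r}\rfloor\ge1 .$$
These parameters satisfy
$$r\le v/48,\qquad N\ge\tfrac12\sqrt\varepsilon\,B^{1/96},\qquad16^rN^4\delta\le\sigma^2.\tag{2}$$
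The second bound uses $\theta\le\sqrt\varepsilon$. For the third, note that $16^rN^4\le(2/\theta)^{4r}\le\varepsilon^{-8r}\le\delta^{-1/2}$.

**Theorem D.1.** *Let $K$ be a neighbor set, and suppose that a protocol that is $(\varepsilon,\delta)$-DP for $K$ detects $F$. Then there is a random vector $\omega\in\mathbb R^m$ such that, for all $h\in K$ and $s\in F$:*

*(a) $\mathbf E\cos\langle\omega,s\rangle\le0.11$ and $\mathbf E\cos\langle\omega,h\rangle\ge0.4$;*

*(b) $\mathbf E\min\{\langle\omega,h\rangle^2,N^2\}\le C\sigma^2$;*

*(c) $\Pr[|\langle\omega,h\rangle|>N]\le C\sigma^2/N^4$.*

Since $1-\cos y\le2\min\{y^2,1\}$, part (a) implies
$$\mathbf E\min\{\langle\omega,s\rangle^2,1\}\ge1/4\qquad(s\in F).\tag{3}$$

**Two groups of servers.** Divide the servers into a left and a right group, each of size at least $\lfloor v/2\rfloor\ge v/3$. A group *shares* a vector $a$ as follows. All but one of its servers receive independent uniform vectors from $[-L,L]^m$, and the last receives $a$ minus their sum. Let $P_{a,b}=\mathbf E_x\Pi_x$, where the left group shares $a$ and the right group independently shares $b$.

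Since $K$ is bounded, we can fix $L$ so large that the following holds for all $a,b$.

(∗) Add an element of $K$ to each server's share. If the added vectors sum to $w$ on the left and $w'$ on the right, then the resulting transcript density is within $\delta$ of $P_{a+w,b+w'}$ in $L_1$.

Indeed, the two input distributions differ only by bounded translations of the uniform shares.

Let $\Phi(a)=\sqrt{P_{a,-a}}$. This is a unit vector in $L_2$.

**Lemma D.2.** *For all $a$, all $s\in F$ and all $h\in K$, we have $\langle\Phi(a),\Phi(a+s)\rangle\le0.11$ and $\langle\Phi(a),\Phi(a+h)\rangle\ge0.46$.*

*Proof.* By (1), $P_{a,b}(\tau)$ is a function of $(\tau,a)$ times a function of $(\tau,b)$. This gives the cut-and-paste identity [6]
$$P_{a,-a}\,P_{a+s,-a-s}=P_{a+s,-a}\,P_{a,-a-s}.$$
We integrate the square root of this product using the Cauchy–Schwarz inequality. On rejecting transcripts, the left side gives at most $0.01$. On accepting transcripts, the right side gives at most $\sqrt{0.01}$, because $P_{a+s,-a}$ comes from inputs with sum $s$.

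Neighboring inputs give transcripts at total variation distance at most $\tanh(\varepsilon/2)+\delta$. Change one server in each group and apply (∗). The total variation distance between $P_{a,-a}$ and $P_{a+h,-a-h}$ is then at most $\varepsilon+5\delta/2\le0.54$. Now use $\sqrt{PQ}\ge\min\{P,Q\}$. □

**Differences multiply.** An *elementary difference* is an operator $P_{a,b}\mapsto P_{a+h,b}-P_{a,b}$ or $P_{a,b}\mapsto P_{a,b+h}-P_{a,b}$, with $h\in K$. For a function $U$ of the transcript, write $\|U\|_P^2=\int U^2P$.

**Lemma D.3.** *Let $\Delta$ be a product of $l$ elementary differences, where $1\le l\le\max\{1,v/6\}$. For all $a,b$, we can write $\Delta P_{a,b}=UP_{a,b}+e$ with*
$$|U|\le\theta^l,\qquad\|U\|_{P_{a,b}}\le C\sigma\theta^{l-1},\qquad\|e\|_1\le3\cdot2^l\delta .$$

*Proof.* First fix an input $x$, a server $j$ and a shift $h\in K$. Put $f_j=f_j(\tau,x^{(j)})$ and $f_j'=f_j(\tau,x^{(j)}+h)$. Let $u_j$ be $f_j'/f_j-1$ clipped to $[-\theta,\theta]$, with $u_j=0$ where $f_j=0$. Since $1-\theta\le e^{-\varepsilon}$,
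$$|f_j'-f_j-u_jf_j|\le(f_j'-e^\varepsilon f_j)_++(e^{-\varepsilon}f_j-f_j')_+ .$$
Privacy therefore gives, for *any* inputs $y^{(i)}$ of the other servers,
$$\int|f_j'-f_j-u_jf_j|\prod_{i\ne j}f_i(\tau,y^{(i)})\le2\delta.\tag{4}$$

The functions $u_j$ are almost orthogonal. Let $\Pi^j$ be the density after shifting server $j$, and let $j'\ne j$. Densities integrate to $1$, so (4) for server $j'$ gives both $|\int u_{j'}\Pi_x|\le2\delta$ and $|\int u_{j'}\Pi^j|\le2\delta$. Also $\|\Pi^j-\Pi_x-u_j\Pi_x\|_1\le2\delta$. Hence
$$\Big|\int u_ju_{j'}\Pi_x\Big|\le6\delta.\tag{5}$$

Now assign the factors of $\Delta$ to distinct servers $j_1,\dots,j_l$, each in the group on which that factor acts. Define $f'_{j_i}$ and $u_{j_i}$ using the shift of the $i$-th factor. Applying (∗) to each of the $2^l$ terms shows that $\Delta P_{a,b}$ is within $2^l\delta$ in $L_1$ of
$$\mathbf E_x\prod_{i=1}^l(f'_{j_i}-f_{j_i})\prod_{j\notin\{j_1,\dots,j_l\}}f_j .$$
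Replace $f'_{j_i}-f_{j_i}$ by $u_{j_i}f_{j_i}$ for $i=1,\dots,l$ in turn. In step $i$, bound each earlier factor by $f$ and each later factor by $f+f'$. By (4), this step costs at most $2^{l-i}\cdot2\delta$. So $\Delta P_{a,b}$ is within $3\cdot2^l\delta$ of $\mathbf E_x[u_{j_1}\cdots u_{j_l}\Pi_x]$.

Fix $j_2,\dots,j_l$. At least $v/6$ choices of $j_1$ remain. Average over them, and let $\bar u$ be the average of $u_{j_1}$. By (5),
$$\int\bar u^2\Pi_x\le6\theta^2/v+6\delta\le C\sigma^2 .$$
Take $U=\mathbf E_x[\bar u\,u_{j_2}\cdots u_{j_l}\Pi_x]/P_{a,b}$, with $U=0$ where the denominator vanishes. This is the conditional expectation of $\bar u\,u_{j_2}\cdots u_{j_l}$ given the transcript. Both bounds on $U$ follow from Jensen's inequality. □

**Short steps.** Privacy treats a step $h/N$ no better than a step $h$. The next lemma shows that $\Phi$ is nevertheless smooth at the shorter scale.

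**Lemma D.4.** *For all $a$ and all $h\in K$,*
$$\|\Phi(a+h/N)-\Phi(a)\|_2\le\frac{C\sigma}N,\qquad\|\Phi(a+2h/N)-2\Phi(a+h/N)+\Phi(a)\|_2\le\frac{C\sigma}{N^2}.$$

*Proof.* Suppose that two densities satisfy $Q=(1+U)P+e$. Then $|\sqrt Q-\sqrt{(1+U)_+P}|^2\le|e|$. For real $y$, we have $|\sqrt{(1+y)_+}-1|\le|y|$ and $|\sqrt{(1+y)_+}-1-y/2|\le y^2/2$. Consequently
$$\|\sqrt Q-\sqrt P\|_2\le\|U\|_P+\|e\|_1^{1/2},\qquad\|\sqrt Q-(1+U/2)\sqrt P\|_2\le\|U^2\|_P+\|e\|_1^{1/2}.\tag{6}$$

If $r=0$, then $N=1$. Apply Lemma D.3 with $l=1$ and the first part of (6), once to each group. Both claims follow from the triangle inequality.

Let $r\ge1$. Let $T$ shift the first argument of $P_{a,b}$ by $h/N$, and put $A=\frac1N\sum_{i=0}^{N-1}T^i$. We have $(T-1)A=(T^N-1)/N$ and $1=A\sum_{l=0}^{r-1}(1-A)^l+(1-A)^r$. Therefore
$$T-1=\frac1N(T^N-1)\sum_{l=0}^{r-1}(1-A)^l+(T-1)(1-A)^r.\tag{7}$$
The operators $T^N-1$ and $T-1$ are elementary differences, and $A-1$ is an average of elementary differences.

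For an expansion $\sum_\Delta c_\Delta\Delta$ into products of elementary differences, define the weight $w_t=\sum_\Delta|c_\Delta|\,t^{\mathrm{length}(\Delta)}$. Weights are subadditive and submultiplicative. The right side of (7) has lengths between $1$ and $r+1$, and
$$w_\theta\le\frac{\theta}{N(1-\theta)}+\theta^{r+1}\le\frac{4\theta}N,\qquad w_2\le2^{r+2}.$$
The same holds for the operator $T'$ that shifts the second argument by $-h/N$. Hence
$$R:=TT'-1=(T-1)(T'-1)+(T-1)+(T'-1)$$
has an expansion with $w_\theta\le C\theta/N$ and $w_2\le C4^r$. Its square has $w_\theta\le C\theta^2/N^2$ and $w_2\le C16^r$. All lengths are at most $4r+4\le v/6$, by (2).

Write $P_i=P_{a+ih/N,\,-a-ih/N}$. Applying Lemma D.3 term by term to $R$ and $R^2$ gives
$$P_1-P_0=U_1P_0+e_1,\qquad P_2-2P_1+P_0=U_2P_0+e_2,$$
where, for $i=1,2$,
$$|U_i|\le C/N^i,\qquad\|U_i\|_{P_0}\le C\sigma/N^i,\qquad\|e_i\|_1\le C16^r\delta\le C\sigma^2/N^4 .$$
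The first claim now follows from (6).

For the second, note that $P_2=(1+2U_1+U_2)P_0+2e_1+e_2$. By (6), up to errors of norm $C\sigma/N^2$,
$$\sqrt{P_1}=(1+U_1/2)\sqrt{P_0},\qquad\sqrt{P_2}=(1+U_1+U_2/2)\sqrt{P_0}.$$
In $\sqrt{P_2}-2\sqrt{P_1}+\sqrt{P_0}$ the terms in $U_1$ cancel. The remaining term $U_2\sqrt{P_0}/2$ has norm at most $C\sigma/N^2$. □

*Proof of Theorem D.1.* Let $\Psi(a,\tau)=(2M)^{-m/2}\Phi(a)(\tau)$ for $a\in[-M,M]^m$, and let $\Psi=0$ elsewhere. This is a unit vector in $L_2(da\,d\tau)$. Let $\hat\Psi$ be its unitary Fourier transform in $a$, and let $\omega$ have density $\int|\hat\Psi(\omega,\tau)|^2d\tau$. Write $\Delta_u\Psi=\Psi(\cdot+u)-\Psi$. By Plancherel's theorem,
$$\mathbf E\cos\langle\omega,u\rangle=\langle\Psi,\Psi(\cdot+u)\rangle,\qquad\mathbf E|e^{i\langle\omega,u\rangle}-1|^{2k}=\|\Delta_u^k\Psi\|_2^2 .$$

Lemma D.2 gives the first half of (a) for every $M$. For $u\in K$, the contribution of the boundary of the cube tends to $0$ as $M\to\infty$, uniformly in $u$. So for large $M$, Lemma D.2 gives the second half of (a). Likewise, Lemma D.4 applied to $th\in K$ gives
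$$\mathbf E|e^{ity}-1|^{2k}\le C\sigma^2/N^{2k}\qquad\text{for }y=\langle\omega,h\rangle/N,\ t\in[0,1],\ k=1,2 .$$
Average over $t$. We have
$$\int_0^1|e^{ity}-1|^2dt=2\Big(1-\frac{\sin y}y\Big)\ge c\min\{y^2,1\},$$
which proves (b). By Jensen's inequality, $\int_0^1|e^{ity}-1|^4dt\ge c^2$ when $|y|>1$, which proves (c). □

## E Lower Bounds

### E.1 Any Number of Servers

**Theorem E.1.** *Suppose that a protocol is $(\varepsilon,\delta)$-DP for the unit ball of $X$ and estimates its norm with additive error $\eta$. Then $\sigma\eta\ge cS(X)$.*

*Proof.* Apply Theorem D.1 with $F=\{s:\|s\|>2\eta\}$. If $\|u\|\ge1$, then (b) with $h=u/\|u\|$ gives
$$1-\mathbf E\cos\langle\omega,u\rangle\le2\|u\|^2\,\mathbf E\min\{\langle\omega,h\rangle^2,1\}\le C\sigma^2\|u\|^2 .$$
Let $\lambda=\max\{1,c/\sigma\}$ with $c$ small. Together with (a), we find that $\mathbf E\cos\langle\omega,u\rangle$ is at least $0.4$ for $\|u\|\le\lambda$, and at most $0.11$ for $\|u\|>2\eta$. In particular $2\eta\ge\lambda$.

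Sketch $x$ by recording $\langle\omega,x\rangle\bmod2\pi$ to constant precision, for a constant number of independent copies of $\omega$. The sketches of $x$ and $y$ give an estimate of $\mathbf E\cos\langle\omega,x-y\rangle$ that is within $0.1$ with probability $0.99$. They therefore distinguish $\|x-y\|\le\lambda$ from $\|x-y\|>3\eta$. After rescaling, Theorem A.2 gives $S(X)=O(\eta/\lambda)=O(\sigma\eta)$. □

### E.2 Many Servers

We first show that an almost additive embedding into Hilbert space can be replaced by a linear one.

**Lemma E.2.** *Let $\dim X=m$ and $k=\lceil\log(2m^2)\rceil$. Let $\Omega$ be a measurable map from $X$ to a separable Hilbert space, with $\Omega(tx)=t\Omega(x)$ for all real $t$. Suppose that for all $x,y$,*
$$\|x\|/D\le\|\Omega(x)\|_2\le\|x\|,\qquad\|\Omega(x+y)-\Omega(x)-\Omega(y)\|_2^2\le\kappa^2(\|x\|^2+\|y\|^2).$$
*If $\kappa kD^2\le1/4$, then $H(X)\le3D$.*

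*Proof.* Let $n=2^k$. For a family $\mathbf x=(x_1,\dots,x_n)$, put $\|\mathbf x\|_*=(\sum_i\|x_i\|^2)^{1/2}$ and $G=\sum_ig_ix_i$, where the $g_i$ are independent standard Gaussians. Let $\Gamma<\infty$ be the least constant such that $\mathbf E\|G\|^2\le\Gamma^2\|\mathbf x\|_*^2$ for all such families.

For a dyadic interval $I\subseteq[n]$, write $G_I=\sum_{i\in I}g_ix_i$. If $I$ has halves $I'$ and $I''$, put
$$d_I=\Omega(G_I)-\Omega(G_{I'})-\Omega(G_{I''}).$$
These terms telescope: $\Omega(G)-\sum_ig_i\Omega(x_i)=\sum_Id_I$. Each $d_I$ is an odd function of $(g_i)_{i\in I}$. So the terms on one level of the dyadic tree are independent with mean zero, and the second moment of their sum is at most
$$\kappa^2\sum_I\big(\mathbf E\|G_{I'}\|^2+\mathbf E\|G_{I''}\|^2\big)\le\kappa^2\Gamma^2\|\mathbf x\|_*^2 .$$
There are $k$ levels, and $\mathbf E\|\sum_ig_i\Omega(x_i)\|_2^2=\sum_i\|\Omega(x_i)\|_2^2$. Hence $q(\mathbf x):=(\mathbf E\|\Omega(G)\|_2^2)^{1/2}$ satisfies
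$$(1/D-\kappa k\Gamma)\|\mathbf x\|_*\le q(\mathbf x)\le(1+\kappa k\Gamma)\|\mathbf x\|_* .$$
Since $\|G\|\le D\|\Omega(G)\|_2$ and $D\ge1$, the upper bound gives $\Gamma\le D+\Gamma/4$. Thus $\Gamma\le2D$ and $\kappa k\Gamma\le1/(2D)$. We conclude that
$$\|\mathbf x\|_*/(2D)\le q(\mathbf x)\le\tfrac32\|\mathbf x\|_* .\tag{8}$$

Now take finite families with $\sum y_iy_i^\top\preceq\sum x_ix_i^\top$. Add vectors to the family $\mathbf y$ until equality holds, which only increases $\|\mathbf y\|_*$. Apply Carathéodory's theorem for cones to the points $(xx^\top,\|x\|^2)$. It replaces each family by one of at most $m(m+1)/2+1\le n$ vectors, with the same matrix and the same value of $\|\cdot\|_*$. Pad both families with zeros.

The two Gaussian sums now have the same covariance, so $q(\mathbf x)=q(\mathbf y)$. By (8), $\|\mathbf y\|_*\le3D\|\mathbf x\|_*$. Theorem A.3 completes the proof. □

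**Theorem E.3.** *Under the hypothesis of Theorem E.1,*
$$\sigma\eta\ge c\min\Big\{H(X),\sqrt{N/\log2m}\Big\}.$$

*Proof.* We may assume that $N\ge C_1(\sigma\eta)^2\log2m$ for a large constant $C_1$, since otherwise we are done. Theorem E.1 gives $\sigma\eta\ge c$, so $N$ is at least a large constant.

Take $\omega$ from Theorem D.1 with $F=\{s:\|s\|>2\eta\}$. Define
$$\Omega_0(x)=\sigma^{-1}\langle\omega,x\rangle\,\mathbf 1\big[|\langle\omega,x\rangle|\le N\|x\|\big],$$
viewed as an element of $L_2$ of the law of $\omega$. Clearly $\Omega_0(tx)=t\Omega_0(x)$. We check the other hypotheses of Lemma E.2.

*Upper bound.* By (b), $\|\Omega_0(x)\|_2\le C\|x\|$.

*Lower bound.* If $\|s\|=3\eta$, then (3) and (c) give $1/4\le\sigma^2\|\Omega_0(s)\|_2^2+C/N^4$. Hence $\|\Omega_0(s)\|_2\ge1/(3\sigma)$. By homogeneity, $\|\Omega_0(x)\|_2\ge\|x\|/(9\sigma\eta)$ for all $x$.

*Defect.* The variable $\Omega_0(x+y)-\Omega_0(x)-\Omega_0(y)$ vanishes unless one of the three truncations takes effect. By (c), this has probability at most $C\sigma^2/N^4$. Its absolute value is always at most $2N(\|x\|+\|y\|)/\sigma$. So its $L_2$ norm is at most $C(\|x\|+\|y\|)/N$.

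Thus $\Omega=\Omega_0/C$ satisfies the displayed hypotheses of Lemma E.2 with $D=O(\sigma\eta)$ and $\kappa=O(1/N)$. For large $C_1$ we have $\kappa kD^2\le1/4$, and so $H(X)=O(\sigma\eta)$. □

Theorems E.1 and E.3, with the bound on $N$ in (2), give the lower bound of Theorem 1.3.

### E.3 Arbitrary Neighbor Sets

**Theorem E.4.** *There is a constant $C_0$ with the following property. Let $K\subset\mathbb R^m$ be a neighbor set and let $N\ge C_0\sqrt m$. Suppose that a protocol that is $(\varepsilon,\delta)$-DP for $K$ detects $F$. Then there is a positive semidefinite quadratic form $Q$ with*
$$Q(h)\le C\sigma^2\quad(h\in K),\qquad Q(s)\ge1/8\quad(s\in F).$$
*Moreover, $F$ is detected by the protocol of Lemma C.1 with a Gaussian vector, with privacy $(O(\varepsilon\sqrt{\log(1/\delta)}),\delta)$.*

*Proof.* Each constraint defines a closed convex set of positive semidefinite forms, in a space of dimension $m(m+1)/2$. The constraints from a basis contained in $K$ define a compact set. By Helly's theorem, it suffices to satisfy any $2m^2$ of the constraints.

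Let $K'$ be the elements of $K$ among the chosen constraints, and take $\omega$ from Theorem D.1. Let $\mathcal E$ be the event that $|\langle\omega,h\rangle|\le N$ for all $h\in K'$ and that $\|\omega\|_2\le M$. By (c), $\Pr[\mathcal E]\ge7/8$ when $C_0$ and $M$ are large. Put $Q(x)=\mathbf E[\langle\omega,x\rangle^2\mathbf 1_{\mathcal E}]$. Then (b) gives $Q\le C\sigma^2$ on $K'$, and (3) gives $Q\ge1/8$ on $F$. This proves the first claim.

Now let $\omega'$ be a centered Gaussian vector with $\mathbf E\langle\omega',x\rangle^2=Q(x)$. Apply Lemma C.1 with $\Lambda=C\sigma\sqrt{\log(1/\delta)}$ and $b=c_1/\sqrt v$, so that $\Lambda/b=O(\varepsilon\sqrt{\log(1/\delta)})$. Accept if the sum of the messages has absolute value at most $20c_1$. The noise exceeds $20c_1$ in absolute value with probability at most $0.005$. For $s\in F$ and a small constant $c_1$, we also have $\Pr[|\langle\omega',s\rangle|\le40c_1]\le0.005$. Hence the protocol detects $F$. □

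By (2), the condition on $N$ holds when $B\ge(2m/\varepsilon)^C$. This proves Theorem 1.4.

**Corollary E.5.** *Let $1\le p<2$. Every event-level $(\varepsilon,\delta)$-DP protocol that estimates the $\ell_p$ norm on $\mathbb R^m$ has additive error $\eta\ge c\sigma^{-1}\min\{m,N^2\}^{1/p-1/2}$.*

*Proof.* If $N<C_0$, restrict the inputs to one coordinate and apply Theorem E.1 with $X=\mathbb R$.

Otherwise, restrict the inputs to $n=\min\{m,\lfloor N^2/C_0^2\rfloor\}$ coordinates, and apply Theorem E.4 with $F=\{s:\|s\|_p>2\eta\}$. Let $s$ have independent uniform coordinates in $\{\pm3\eta n^{-1/p}\}$. Then $s\in F$, so
$$\frac18\le\mathbf E\,Q(s)=9\eta^2n^{-2/p}\sum_{i=1}^nQ(e_i)\le C\sigma^2\eta^2n^{1-2/p}.$$
Rearranging proves the claim. □

Together with (2), this gives the lower bound of Theorem 1.5.

## F Other Related Work

The closest structural result is the equivalence of sketching and embedding in [4], which we use as a black box in Theorem E.1. That theorem concerns short sketches, whereas private protocols may communicate without limit. Passing from a Hilbert-valued map to a random linear functional goes back to Aharoni, Maurey and Mityagin [2] and is also used in [4]. Almost additive homogeneous maps, and logarithmic losses of the kind in Lemma E.2, come from the theory of twisted sums [14, 20]. The new ingredients here are the smoothing in Lemmas D.3 and D.4 and its use to force Euclidean geometry.

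Without privacy, linear sketches are known to be universal, under suitable hypotheses, for turnstile streams [22] and for many-player protocols with modular updates [16]. Theorem 1.4 is a private counterpart for zero tests. Edmonds, Nikolov and Ullman [13] showed that factorization through Euclidean space is near optimal for linear queries in the non-interactive local model.

McGregor et al. [24] and Haitner et al. [15] prove two-party lower bounds for purely additive error. The $\sqrt v$ lower bound for summing bits is due to [7, 9]. A signal that decays exponentially with the number of parties appears in the one-bit setting of [19] and in componentwise local privacy [3]. Auddy, Cai and Chakraborty [5] study the role of interaction in private vertical regression.

On the algorithmic side, Algorithm 1 combines stable sketches [17] with the product estimator of [11]. Pagh and Stausholm [25] earlier applied randomized response to a linear sketch modulo $2$ to estimate symmetric differences. Aamand, Chen and Silwal [1] use multiplicative error to avoid additive error barriers in private streaming.
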